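# A Column Norm Approach to the Convergence of QR Based Factor Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-dimensional time series driven by $p$ latent factors is observed at $N$ instants. The thesis [1] estimates its loading matrix by orthonormalizing $p$ columns of the stacked sample autocovariances, chosen by a Rank Revealing QR (RRQR) decomposition. Its main theorem gives optimistic and worst case rates of convergence. A short proof of these rates is given here by measuring the sampling error through its largest column norm. One inequality, valid for errors of any size, replaces the QR perturbation theory and the RRQR singular value bounds. The proof also accounts for the dependence of the chosen columns on the data, which the original argument leaves untreated. Beyond elementary linear algebra and probability, only Davydov's covariance inequality is quoted.

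## Terminology

1. $\mathcal E$ denotes expectation. For zero mean series, $\Sigma_{ab}(l)=\mathcal E\{a_{n+l}b_n^\top\}$.
2. $A(:,j)$, $A(j,:)$, $\mathcal R(A)$ and $\sigma_i(A)$ are the $j$th column, $j$th row, range and $i$th largest singular value of $A$. Vector norms are Euclidean.
3. Limits are taken as $K,N\to\infty$. The constants $c,C>0$ may change from line to line, but never depend on $K$ or $N$.

## 1 Introduction

A factor model explains many observed series by a few hidden ones:
$$y_n=Hx_n+\varepsilon_n,\qquad n=1,\dots,N.$$
Here $y_n\in\mathbb R^K$, the factors $x_n\in\mathbb R^p$ and the noise $\varepsilon_n$ have zero mean, and an orthonormal basis of $\mathcal R(H)$ is sought. With $p$ and $m$ fixed, put
$$M=[\Sigma_{yy}(1)\ \cdots\ \Sigma_{yy}(m)],\qquad \tilde M=[\tilde\Sigma_{yy}(1)\ \cdots\ \tilde\Sigma_{yy}(m)],$$
where $\tilde\Sigma_{yy}(l)=\frac1{N-l}\sum_{n=1}^{N-l}(y_{n+l}-\bar y)(y_n-\bar y)^\top$ and $\bar y$ is the sample mean. Write $\Delta M=\tilde M-M$, with blocks $\Delta\Sigma_{yy}(l)$.

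The estimate $\hat Q$ of [1] comes from $p$ selected columns of $\tilde M$, and its target $Q$ from the same columns of $M$. The rates for $\|\hat Q-Q\|_F$ in [1, Theorem 6.2] are the subject of this paper.

### 1.1 Outline of the Proposed Proof

Let
$$d=\max_j\|\Delta M(:,j)\|,$$
and let $\gamma$ be the $p$th pivot of the decomposition. The exit tests of the algorithm give
$$\|\hat Q-Q\|_F\le 6p^{3/2}\frac{d}{\gamma+d}.$$
The numerator does not depend on which columns were selected, and is $O_P(K^{1-\delta/2}N^{-1/2})$, where $\delta$ measures the weakness of the factors. The denominator is at least $\sigma_p(M)/\sqrt{mK}$ always, and at least of order $\sigma_p(M)$ in the optimistic case. All the rates follow by division.

### 1.2 Section Outline

Section 2 fixes the assumptions and the algorithm, and Section 3 reviews earlier work. The displayed inequality is proved in Section 4, the bound on $d$ in Section 5, and the theorem in Section 6. Section 7 and the Appendix contain by-products that the proof does not use.

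## 2 Data Model and Summary of Algorithm

### 2.1 Assumptions on the Data

The mixing coefficients $\alpha(n)$ and $\psi(n)$ are the least numbers such that $|P(A\cap B)-P(A)P(B)|$ is at most $\alpha(n)$, respectively $\psi(n)P(A)P(B)$. This is required for all $K$ and $k$, whenever $A$ is determined by $\{y_t\}_{t\le k}$ and $B$ by $\{y_t\}_{t\ge k+n}$. Let $h_i=H(:,i)$ and $w_j^2=1+\|H(j,:)\|^2$.

The assumptions of [1], with their uniformity in $K$ made explicit, are as follows.

- **(A1)** The stationary, square integrable process $x_n$ does not change with $K$, and $[\Sigma_{xx}(1)\ \cdots\ \Sigma_{xx}(m)]$ has rank $p$.
- **(A2)** $\Sigma_{\varepsilon x}(l)=0$ and $\Sigma_{\varepsilon\varepsilon}(l)=0$ for $l\ge1$.
- **(A3)** The entries of $\Sigma_{x\varepsilon}(l)$ are bounded.
- **(A4)** $\|\Sigma_{\varepsilon\varepsilon}(0)\|_2\le C$.
- **(A5)** The process $y_n$ is strictly stationary and satisfies one of:
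  - ($\psi$) $\sum_{n\ge1}n\psi(n)^{1/2}<\infty$ and $\|y_{n,j}\|_{L^4}\le Cw_j$;
  - ($\alpha$) $\alpha(n)=O(n^{-5})$ and $\|y_{n,j}\|_{L^{12}}\le Cw_j$.
- **(A6)** $\|h_i\|^2\le CK^{1-\delta}$, where $0\le\delta<1$.
- **(A7)** The squared distance from $h_i$ to the span of the other columns of $H$ is at least $cK^{1-\delta}$.

The thesis states its moment conditions for $y_n$ and applies them to $x_n$ and $\varepsilon_n$. The weights $w_j$ make (A5) cover both readings.

Let $H=Q_0R_0$ be the thin QR decomposition and $f_n=R_0x_n$. By (A2),
$$\Sigma_{yy}(l)=H\Sigma_{xx}(l)H^\top+Q_0\Sigma_{f\varepsilon}(l),\qquad l\ge1. \tag{1}$$
So the columns of $M$ lie in the $p$-dimensional space $\mathcal R(H)$, and
$$\sigma_p(M)=\min\{\|u^\top M\|:\ u\in\mathcal R(H),\ \|u\|=1\}. \tag{2}$$

Put $\kappa_{\max}=\max_{1\le l\le m}\sigma_1(\Sigma_{f\varepsilon}(l))$ and $\kappa_{\min}=\min_{1\le l\le m}\sigma_p(\Sigma_{f\varepsilon}(l))$. The two cases of [1] are treated together by setting
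$$s=\begin{cases}K^{1-\delta}&\text{in Case I: }\ \kappa_{\max}=o(K^{1-\delta}),\\ \kappa_{\min}&\text{in Case II: }\ K^{1-\delta}=o(\kappa_{\min}).\end{cases}$$

The spectral norm in (A4) is the meaning given to that assumption in the proof of [1, Theorem 6.3]. It forces $\kappa_{\max}=O(K^{(1-\delta)/2})$, so Case II arises only if (A4) is relaxed. The theorem below therefore also records when (A4) can be dropped.

### 2.2 Summary of the Algorithm

Hybrid-I [2] starts from column pivoted QR and exchanges columns of $\tilde M$. Let $\tilde M_p$ consist of the first $p$ columns in the final order. Write $\tilde M_p=\hat Q\tilde R_{11}$, where $\hat Q$ has orthonormal columns and $\tilde R_{11}$ is upper triangular with nonnegative diagonal. With $\gamma=\tilde R_{11}(p,p)$, the two exit tests are:

- **(H1)** Every column of $\tilde M$ is within distance $\gamma$ of the span of the first $p-1$ columns of $\tilde M_p$.
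- **(H2)** No row of $\tilde R_{11}^{-1}$ is longer than the last one, whose norm is $1/\gamma$.

If $\operatorname{rank}\tilde M<p$, the second test is undefined. The starting decomposition is then kept, and (H1) holds with $\gamma=0$.

Let $M_p$ and $\Delta M_p$ be the same columns of $M$ and $\Delta M$. As in [1], the target is defined by $M_p=QR_{11}$, where $Q$ is an orthonormal basis of $\mathcal R(H)$ and $R_{11}$ is upper triangular with nonnegative diagonal. Such a pair is obtained by factoring the square matrix $Q_0^\top M_p$. It is unique if $M_p$ has rank $p$, and otherwise any choice will do.

## 3 Existing Proof and Related Work

The proof in [1] splits $\Delta\Sigma_{yy}(l)$ into four covariance errors and estimates each, partly through Lam, Yao and Bathia [3]. It passes from $\sigma_p(M)$ to $\sigma_p(\tilde M)$, then to $\sigma_p(\tilde M_p)$ by interlacing and the bounds of Chandrasekaran and Ipsen [2], and then to $\sigma_p(M_p)$. Finally it checks a rank condition and applies the first order perturbation theorem of Chang, Paige and Stewart [4]. No different proof is known to the present author, who has seen only the abstract of the journal version [5].

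Two points in that argument need attention.

1. The noise in the selected columns is estimated by counting their $Kp$ entries. This is valid for columns fixed in advance, whereas pivoting inspects the data and favours long columns.
2. The optimistic rate is stated for $K^\delta=o(N)$, but the estimate of $\sigma_p(\tilde M)$ behind it assumes $K^{2\delta}=o(N)$.

The tools used below have the following antecedents.

- Lemma 1 is a cruder relative of the QR perturbation bounds of Sun [6] and Chang [7].
- The largest column norm is an established measure for pivoted QR; see Gilles [8]. The second bound of Lemma 2 is a variant of the pivot bound in [2].
- Lemma 3 combines the stopping time arguments of Ottaviani, Etemadi and Hoffmann-Jørgensen [9]. Arguments of this type for mixing sequences appear in Peligrad [10] and Bücher [11].
- Maxima such as that of Lemma 4 are usually handled by Fuk–Nagaev inequalities [12, 13]. None is needed here.

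## 4 RRQR Decomposition: A Column Norm Perspective

This section is deterministic and places no restriction on the size of $\Delta M$.

**Lemma 1.** *Let $Q,\hat Q\in\mathbb R^{K\times p}$ have orthonormal columns. If $\hat Q=QT+F$, with $T$ upper triangular and of nonnegative diagonal, then $\|\hat Q-Q\|_F\le4\sqrt p\,\|F\|_F$.*

*Proof.* Put $\rho=\|F\|_F$. Since $\|\hat Q-Q\|_F\le2\sqrt p$, it may be assumed that $\rho\le\frac12$. As $\|Tv\|=\|\hat Qv-Fv\|$, the singular values $\sigma_i$ of $T$ lie in $[1-\rho,1+\rho]$.

The matrix $T^{-\top}$ is lower triangular with diagonal entries $1/T_{ii}$, and $|t-1|\le|t-1/t|$ for $t>0$. Comparing entries, and then using the singular value decomposition of $T$, gives
$$\|T-I\|_F\le\|T-T^{-\top}\|_F=\Big(\sum_i(\sigma_i-1/\sigma_i)^2\Big)^{1/2}\le3\sqrt p\,\rho .$$
The claim follows from $\hat Q-Q=Q(T-I)+F$. ∎

**Lemma 2.** *The output of Hybrid-I satisfies*
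$$(\gamma+d)\,\|\hat Q-Q\|_F\le6p^{3/2}d,\qquad \gamma+d\ge\frac{\sigma_p(M)}{\sqrt{mK}}. \tag{3}$$

*Proof.* If $\gamma>0$, then
$$\hat Q=Q\,(R_{11}\tilde R_{11}^{-1})+\Delta M_p\tilde R_{11}^{-1}.$$
By (H2), the last term is a sum of $p$ outer products, each of norm at most $d/\gamma$. Lemma 1 gives $\gamma\|\hat Q-Q\|_F\le4p^{3/2}d$, which also holds if $\gamma=0$. Adding $d\|\hat Q-Q\|_F\le2\sqrt p\,d$ proves the first bound.

For the second, take a unit vector $u\in\mathcal R(H)$ orthogonal to the first $p-1$ columns of $\tilde M_p$. By (H1), $|u^\top\tilde M(:,j)|\le\gamma$ for every $j$. Hence each of the $mK$ entries of $u^\top M$ is at most $\gamma+d$ in modulus, and (2) applies. ∎

## 5 Perturbation Analysis of $\tilde M$

In this section $d$ is bounded using only (A5) and (A6).

### 5.1 A Single Column

Davydov's inequality [14, Corollary A.2] states that
$$|\operatorname{cov}(U,V)|\le8\,\alpha(n)^{1/2}\|U\|_{L^4}\|V\|_{L^4}$$
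if $U$ is a function of $\{y_t\}_{t\le k}$ and $V$ of $\{y_t\}_{t\ge k+n}$. Since $\alpha\le\psi$, both versions of (A5) give $\sum\alpha(n)^{1/2}<\infty$. Summing covariances, every scalar series $g_n=g(y_n,\dots,y_{n+m})$ satisfies
$$\operatorname{var}(g_1+\dots+g_n)\le Cn\|g_1\|_{L^4}^2. \tag{4}$$

Fix a lag $1\le l\le m$. Let $q=4$ under ($\psi$) and $q=6$ under ($\alpha$). Then
$$\|y_{n+l,i}\,y_{n,j}\|_{L^q}\le Cw_iw_j .$$
Under ($\alpha$) this is Cauchy–Schwarz. Under ($\psi$) it follows from $\mathcal E\{UV\}\le(1+\psi(1))\,\mathcal EU\,\mathcal EV$ for nonnegative functions $U$ of $y_n$ and $V$ of $y_{n+l}$.

Define $K\times K$ matrices $X_n$ and $S_n$ by
$$X_n(:,j)=\frac{y_{n+l}\,y_{n,j}-\mathcal E\{y_{n+l}\,y_{n,j}\}}{w_j\sqrt K},\qquad S_n=X_1+\dots+X_n .$$
By (A6), $\sum_iw_i^2\le CK$. So Minkowski's inequality in $L^{q/2}$, and (4) applied to each entry, give
$$\mathcal E\|X_n(:,j)\|^q\le C,\qquad \mathcal E\|S_n(:,j)\|^2\le Cn. \tag{5}$$

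### 5.2 All Columns

A union bound over all $K$ columns loses too much. It is therefore taken over about $K^\eta$ groups at a time, and the loss is recovered after each step by squaring the probability.

Fix $\eta>0$, put $\lambda=K^\eta\sqrt N$, and assume in Lemmas 3 and 4 that $\lambda^2\ge K$. For a set $J$ of column indices, let
$$|A|_J=\max_{j\in J}\|A(:,j)\|,\qquad \pi_J(t)=\max_{n\le N}P(|S_n|_J>t).$$

**Lemma 3.** *Uniformly in $J$ and $t\ge\lambda$,*
$$\pi_J(5t)\le C\pi_J(t)^2+CK^{-2\eta}.$$

*Proof.* Take the gap $b=m+1$ under ($\psi$) and $b=m+\lceil\lambda^{2/5}\rceil$ under ($\alpha$). In both cases $b^{q-1}\le C\lambda^{q-4}$, and
$$P(A\cap B)\le CP(A)P(B)+C\lambda^{-2} \tag{6}$$
whenever $A$ is determined by $X_1,\dots,X_k$ and $B$ by $X_{k+b},X_{k+b+1},\dots$.

Let $W$ be the event that some sum of at most $b$ consecutive terms among $X_1,\dots,X_N$ has a column longer than $\lambda$. On $W$, Hölder's inequality gives $\lambda^q<b^{q-1}\sum_{n\le N}\sum_j\|X_n(:,j)\|^q$. Hence, by (5),
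$$P(W)\le CNK\lambda^{-4}\le CN\lambda^{-2}=CK^{-2\eta}.$$

Fix $n\le N$ and write $\pi=\pi_J(t)$. Let $\tau$ be the first $k$ with $|S_k|_J>3t$. Reading empty sums as zero, put
$$D=W\cup\{\tau\le n,\ |X_{\tau+b}+\dots+X_n|_J>t\}.$$
Summing (6) over the values $\tau=k\le n$ and using stationarity gives
$$P(D)\le C\pi\,P(\tau\le n)+CK^{-2\eta}. \tag{7}$$

Suppose that $\tau\le n$ and $D$ does not occur. Then $S_n$ differs from each of $S_{\tau-1}$ and $S_\tau$ by at most $b$ consecutive terms plus the sum in the definition of $D$. Both differences are at most $2t$ in $|\cdot|_J$. Since $|S_{\tau-1}|_J\le3t<|S_\tau|_J$, it follows that $t<|S_n|_J\le5t$. If instead $\tau>n$, then $|S_n|_J\le3t$. Therefore
$$P(|S_n|_J>5t)\le P(D),\qquad P(\tau\le n)\le\pi+P(D)\le C\pi+CK^{-2\eta}.$$
Inserting the last bound into (7) completes the proof. ∎

**Lemma 4.** $\max_j\|S_{N-l}(:,j)\|=O_P(\lambda)$.

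*Proof.* Let $L=\lceil K^\eta\rceil\le2K^\eta$. It is shown by induction on $i$ that
$$\pi_J(5^i\lambda)\le C_iK^{-2\eta}\quad\text{whenever }J\text{ has at most }L^i\text{ elements},$$
with $C_i$ independent of $J$, $K$ and $N$. For $i=0$ this is (5) and Chebyshev's inequality.

A set $J$ of at most $L^{i+1}$ elements is a union of at most $L$ sets of at most $L^i$ elements. So $\pi_J(5^i\lambda)\le2C_iK^{-\eta}$, and Lemma 3 gives the claim for $i+1$. After the fixed number $i=\lceil1/\eta\rceil$ of steps, $J$ may contain all $K$ columns. ∎

**Lemma 5.** *If $N\ge K^\delta$, then $d=O_P(K^{1-\delta/2}N^{-1/2})$ and $\|\Delta M\|_F=O_P(KN^{-1/2})$.*

*Proof.* Expanding the sample autocovariance gives
$$\Delta\Sigma_{yy}(l)(:,j)=\frac{w_j\sqrt K}{N-l}\,S_{N-l}(:,j)+Z(:,j), \tag{8}$$
where $Z$ is a signed sum of three outer products of averages of $y_n$, each over $N$ or $N-l$ consecutive instants. By (4), each average has expected squared norm $O(K/N)$. Thus $\|Z\|_F=O_P(K/N)$, which is within both claimed bounds.

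Put $a_j=\|S_{N-l}(:,j)\|$ and $\eta=(1-\delta)/2$, so that $\lambda^2=K^{1-\delta}N\ge K$. Then
$$\max_jw_j^2a_j^2\le\max_ja_j^2+\sum_j\|H(j,:)\|^2a_j^2=O_P(K^{1-\delta}N),$$
by Lemma 4 for the first term, and by (5) and (A6) for the second. Also $\mathcal E\sum_jw_j^2a_j^2\le CKN$. Substituting in (8), for each of the $m$ lags, proves both claims. ∎

## 6 Convergence Analysis of $\hat Q$

It remains to bound the signal from below. The second part of the next lemma is needed only for the optimistic rate.

**Lemma 6.** *In Cases I and II, $\sigma_p(M)\ge cs$ for large $K$, without using (A4). If either (A4) holds or $K^{2\delta}=o(N)$, then also $\sigma_p(\tilde M)\ge cs$ with probability tending to one.*

*Proof.* By (A7), $\|Hv\|\ge cK^{(1-\delta)/2}\max_i|v_i|$. With (A6), all $p$ singular values of $H$ are therefore of exact order $K^{(1-\delta)/2}$.

For a unit vector $u\in\mathcal R(H)$, (1) splits $u^\top M$ into two row vectors. The first has norm of exact order $K^{1-\delta}$, by (A1). The second has norm between $\kappa_{\min}$ and $\sqrt m\,\kappa_{\max}$. The first dominates in Case I and the second in Case II, so (2) gives $\sigma_p(M)\ge cs$.

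Let $U$ and $V$ hold the $p$ leading left and right singular vectors of $M$. Then
$$\sigma_p(\tilde M)\ge\sigma_p(U^\top\tilde MV)\ge\sigma_p(M)-\|U^\top\Delta M\,V\|_F .$$
As $s\ge K^{1-\delta}$ for large $K$, it suffices to show that $u^\top\Delta\Sigma_{yy}(l)v=o_P(K^{1-\delta})$ for deterministic $u,v$ of norm at most one. If $K^{2\delta}=o(N)$, this is contained in Lemma 5.

Under (A4), put $\xi_n=K^{-(1-\delta)/2}u^\top y_n$ and $\zeta_n=K^{-(1-\delta)/2}v^\top y_n$. Each is bounded in modulus by $C\|x_n\|$ plus a term tending to zero in $L^2$. So $\xi_n$, $\zeta_n$ and $\xi_{n+l}\zeta_n$ are uniformly integrable as $K\to\infty$.

Truncate each of these three series at level $N^{1/4}$. The time average of the bounded part has variance $O(N^{-1/2})$ by (4), and the remainder tends to zero in $L^1$. Each time average thus differs from its mean by $o_P(1)$. Hence so does the sample covariance of $\xi_{n+l}$ and $\zeta_n$ from the true covariance, as required. ∎

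**Theorem** ([1, Theorem 6.2]). *Assume (A1)–(A7) and $K^\delta/N\to0$.*

*(i) Optimistic case. If $\sigma_p(\tilde M)\le O_P(1)\,\sigma_p(\tilde M_p)$, in particular if these singular values are equal, then*
$$\|\hat Q-Q\|_F=\begin{cases}O_P\big(K^{\delta/2}N^{-1/2}\big)&\text{in Case I},\\[2pt] O_P\big(\kappa_{\min}^{-1}K^{1-\delta/2}N^{-1/2}\big)&\text{in Case II}.\end{cases}$$

*(ii) Worst case. With no hypothesis on the selected columns,*
$$\|\hat Q-Q\|_F=\begin{cases}O_P\big(K^{(1+\delta)/2}N^{-1/2}\big)&\text{in Case I},\\[2pt] O_P\big(\kappa_{\min}^{-1}K^{(3-\delta)/2}N^{-1/2}\big)&\text{in Case II}.\end{cases}$$

*Assumption (A4) can be dropped in (ii), and also in (i) when $K^{2\delta}/N\to0$.*

*Proof.* By (3) and Lemma 5,
$$\|\hat Q-Q\|_F\le\frac{O_P(K^{1-\delta/2}N^{-1/2})}{\gamma+d}.$$
The last row of $\tilde R_{11}$ has norm $\gamma$, so $\gamma\ge\sigma_p(\tilde M_p)$. Under the hypothesis of (i), Lemma 6 then gives $(\gamma+d)^{-1}=O_P(1/s)$. In (ii), the second bound of (3) and Lemma 6 give $(\gamma+d)^{-1}\le C\sqrt K/s$. Substituting the two values of $s$ gives the four rates. ∎

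The constraint $K^{1+\delta}/N\to0$, imposed on (ii) in [1], is not needed for the bound to hold.

The thesis writes its conclusions as "$\asymp O_P(\cdot)$" and derives upper bounds, which is the meaning adopted here. No lower bound follows from (A1)–(A7): if $p=1$ and $\varepsilon_n=0$, then $\hat Q=Q$ with probability tending to one.

## 7 Comparison with the EVD Method

In Case I, the eigenvalue decomposition (EVD) estimate of [3] has the rate $K^\delta N^{-1/2}$. This is smaller than the rate in (ii) by the factor $K^{(1-\delta)/2}$.

Almost all of this difference disappears if the rows of $H$ are bounded and $N\ge K$. Then $w_j\le C$, and Lemma 4 applies with every $\eta>0$. So (8) gives $d=O_P(K^{1/2+\eta}N^{-1/2})$, and (3) gives, in Case I,
$$\|\hat Q-Q\|_F=O_P\big(K^{\delta+\eta}N^{-1/2}\big)\qquad\text{for every }\eta>0,$$
with no optimistic hypothesis.

## 8 Conclusion and Discussions

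All four rates of [1] were obtained from the single ratio $d/(\gamma+d)$, under either mixing condition. The proof needs no first order expansion, rank condition, estimate of $\sigma_p(M_p)$, or splitting of the sampling error into four terms. Lemmas 3 and 4 have no counterpart in [1]: they supply the missing control of columns chosen from the data.

## Appendix: Model Order

The same estimates give the bounds of [1, Theorem 5.2] on the ratios used to estimate $p$.

Let $i$ run from $1$ to a fixed bound exceeding $p$. Hybrid-III with assumed rank $i$ stops when (H1) and (H2) hold with $p$ replaced by $i$ and by $i+1$. Call the corresponding pivots $\gamma_i$ and $\gamma_{i+1}$. The estimate $\hat p$ maximizes
$$r_i=\frac{\gamma_i+\epsilon}{\gamma_{i+1}+\epsilon},$$
where $\epsilon\sqrt{KN}$ is the first pivot of the run with $i=1$, that is, the largest column norm of $\tilde M$.

Put $\chi=\sigma_1(M)/s$. By (1), $\sigma_1(M)\le C(K^{1-\delta}+\kappa_{\max})$, and (A3) gives $\kappa_{\max}=O(K^{1-\delta/2})$. Hence $\sigma_1(M)=O(K)$. Moreover $\chi=O(1)$ in Case I, while $\chi=O(\kappa_{\max}/\kappa_{\min})=O(K^{\delta/2})$ in Case II.

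**Proposition.** *Assume (A1)–(A3), (A5)–(A7) and $K^{2\delta}=o(N)$. In Cases I and II, $1\le r_i\le1+\sqrt{KN}$ for all $i$, and*
$$r_i=O_P(\chi\sqrt K)\ \ (i<p),\qquad r_p^{-1}=O_P\Big(\frac{K^{3/2}}{s\sqrt N}\Big),\qquad r_i=O_P\Big(\frac{K^2}{s}\Big)\ \ (i>p).$$
*In particular, $P(\hat p=p)\to1$ if $K^{3/2+2\delta}=o(\sqrt N)$.*

*Proof.* Let $k\in\{i,i+1\}$. By (H1), $\tilde M$ is within $\gamma_k\sqrt{mK}$ of a matrix of rank below $k$. By (H2), its first $k$ selected columns have least singular value at least $\gamma_k/\sqrt k$. Therefore
$$\sigma_k(\tilde M)/\sqrt{mK}\le\gamma_k\le\sqrt k\,\sigma_k(\tilde M).$$

By Lemma 5, $\sigma_k(\tilde M)=\sigma_k(M)+O_P(K/\sqrt N)$, and this error is $o_P(s)$. Here $cs\le\sigma_k(M)\le\chi s$ for $k\le p$, and $\sigma_k(M)=0$ for $k>p$. Taking $k=1$ gives $\epsilon=O_P(\sqrt{K/N})$ and $1/\epsilon=O_P(K\sqrt N/s)$.

The first claim follows from $\gamma_{i+1}\le\gamma_i\le\epsilon\sqrt{KN}$. The three rates follow, in order, from $r_i\le\gamma_i/\gamma_{i+1}$, $r_p^{-1}\le(\gamma_{p+1}+\epsilon)/\gamma_p$ and $r_i\le1+\gamma_i/\epsilon$. ∎
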